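# EXACT GLOBAL RATES OF CONVERGENCE FOR CROSS-VALIDATED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: nonparametric regression, cross-validation, optimal rate of convergence, uniform norm, derivative estimation, choice of kernel

AMS subject classifications: Primary 62G08, Secondary 62G20

## ABSTRACT

The exact worst-case rate of the cross-validated Nadaraya–Watson estimator over a Hölder class of order $p$ is found in every $L^q$ norm, $1\le q\le\infty$, and for derivatives of every order $s<p$. The design density is smooth and positive on the $d$-dimensional torus, the errors have all moments, and the bandwidth is chosen from a wide interval. The kernel is radial, compactly supported and of order at least $p$, and is subject to regularity and nondegeneracy conditions. For sufficiently smooth kernels, Stone's optimal rate is attained if and only if $q<(2p+d)/(p-s)$. The rate in the uniform norm is then $n^{-(p-s)/(2p+2d)}$, as though the dimension had doubled. Above the threshold, no bandwidth selector with uniformly bounded $L^2$ inefficiency does better. The exponents also depend on the kernel. The threshold is lower, and the uniform rate is slower, for the uniform kernel when $d\ge2$ and for the Epanechnikov kernel when $d\ge4$.

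## 1. INTRODUCTION

Stone (1982) determined how well a regression function of $d$ variables with smoothness $p$ can be estimated. For a derivative of order $s$, the optimal rate is $n^{-(p-s)/(2p+d)}$ in every $L^q$ norm with $q<\infty$. In the uniform norm, $n$ is replaced by $n/\log n$. He asked whether such rates can be achieved when $p$ is unknown. Härdle and Marron (1983, 1985) responded by showing that cross-validation chooses a bandwidth which is asymptotically optimal for integrated square error.

This concerns the case $q=2$, $s=0$. A cross-validated curve is also used to read off peaks, slopes and individual values, and then the rest of Stone's scale matters. The present paper determines the performance of cross-validation on the whole scale $1\le q\le\infty$, $s<p$, under the assumptions of section 3.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$ and $X$ has density $f$ on the torus $\mathbb R^d/\mathbb Z^d$. Periodicity serves to exclude boundary effects, as in Rice (1984). With $K_h(z)=h^{-d}K(z/h)$, the estimator of Nadaraya (1964) and Watson (1964) is

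$$\hat m_h(x)=\sum_iK_h(x-X_i)Y_i\Big/\sum_iK_h(x-X_i),$$

taken to be zero when the denominator vanishes. Let $\hat m_{h,j}$ be this estimator computed without the $j$th observation. The bandwidth $\hat h$ minimizes

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{h,j}(X_j)]^2 .$$

As an example of the results, take $d=1$, $p=2$ and the Epanechnikov kernel. Cross-validation attains the optimal rate $n^{-2/5}$ for $q<5/2$. It loses a power of $\log n$ at $q=5/2$ and a power of $n$ thereafter, and its worst-case uniform rate is exactly $n^{-1/3}$. For the first derivative the threshold is $q=5$. In higher dimensions the exponents themselves depend on the shape of the kernel, even among nonnegative kernels.

The closest earlier work is of three kinds. First, Härdle, Hall and Marron (1988) describe $\hat h$ precisely when $m$ is fixed and smooth enough for the usual bias expansion. Einmahl and Mason (2005) and Varron and Van Keilegom (2011) control the random part of the estimator uniformly in the bandwidth. These results do not determine the bias at $\hat h$ over a smoothness class, which is the main difficulty here.

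Second, there are selectors designed for a prescribed $L^q$ norm; see Lepski (1991), Goldenshluger (2009) and Goldenshluger and Lepski (2011). Their theory does not apply to cross-validation.

Third, it is a familiar idea that a global quadratic criterion can overlook a narrow peak. Conflicts between global and pointwise risk were established in other settings by Cai, Low and Zhao (2007) and Arbel, Gayraud and Rousseau (2013). The single-peak arguments below rest on this idea. The threshold, the matching upper bounds and the dependence of the exponents on the kernel appear to be new.

Section 2 describes the rates and section 3 states the theorems. The upper bounds are proved in sections 4–6 and the remaining assertions in sections 7 and 8.

## 2. ERROR CRITERIA AND RATES

Fix a derivative $D^\alpha$ of order $s=|\alpha|<p$. The error of interest is

$$L_q(h)=\|D^\alpha(\hat m_h-m)\|_q ,$$

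where norms and volumes refer to Lebesgue measure on the torus. Define

$$f_h=K_h*f,\qquad m_h=K_h*(mf)/f_h,$$

$$B(h)=\int(m-m_h)^2f,\qquad \nu(h)=(nh^d)^{-1},\qquad M(h)=B(h)+\nu(h).$$

Thus $B$ is the squared bias which Härdle and Marron (1983) use in place of a Taylor expansion, and $M$ is their criterion MISE* up to bounded factors. Stone's bandwidth and rate are

$$h_*=n^{-1/(2p+d)},\qquad r_n=h_*^{\,p-s}.$$

Let $\tau$ be the decay exponent of the Fourier transform of $K$, as specified in (A.3) below. Put

$$\theta=\min(\tau,d),\qquad q^*=\frac{2p+\theta}{p-s},\qquad
\delta_n=\begin{cases}n^{-1/(2p+2d)},&\tau>d,\\ (n^{-1}\log n)^{1/(2p+2d)},&\tau=d,\\ h_*^{(2p+\tau)/(2p+d+\tau)},&\tau<d.\end{cases}$$

The rate of cross-validation will be shown to be

$$\psi_n=\begin{cases}r_n,& q<q^*,\ \text{ or } q=q^*\text{ and }\tau<d,\\ r_n(\log n)^{1/q},&q=q^*\text{ and }\tau\ge d,\\ \delta_n^{\,p-s+d/q},&q^*<q\le\infty .\end{cases}\tag{2.1}$$

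In the last case $\psi_n/r_n$ grows at least like a power of $n$.

The following heuristic explains the case $\tau>d$. Resolving features of width $\delta$ costs variance $\nu(\delta)$. Features of this width and of height $\delta^p$ are therefore ignored if they occupy volume less than $\delta^{-2p}\nu(\delta)=(h_*/\delta)^{2p+d}$. This volume has room for one such feature when $\delta\le\delta_n$. The narrowest features dominate the error when $q<q^*$, and the widest dominate when $q>q^*$.

When $\tau\le d$ there is a second mechanism. The edge of the kernel responds to a fine oscillation which repeats at a distance of one bandwidth, and this can hold $\hat h$ at a large value.

## 3. ASSUMPTIONS AND THEOREMS

The following assumptions are used throughout.

**(A.1)** The law of $(X,\epsilon)$ is fixed. The density $f$ is positive and infinitely differentiable. Also $E[\epsilon|X]=0$, $E[\epsilon^2|X]$ is bounded away from zero, and $E[|\epsilon|^k|X]$ is bounded for each $k$.

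**(A.2)** The function $m$ belongs to the class $\Theta_p$ defined as follows, for a fixed $L>0$. The derivatives of order at most $\lceil p\rceil-1$ are bounded by $L$. Those of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $L$.

**(A.3)** The kernel $K(z)=K_0(|z|^2)$ has integral one and vanishes for $|z|>1$. The functions $K_0,\dots,K_0^{(s)}$ have bounded variation on $[0,\infty)$, and all but the last are absolutely continuous. The Fourier transform $\kappa(|\omega|)$ of $K$ satisfies $\kappa(u)<1$ for $u>0$. The order $\ell$ of $K$, defined by $1-\kappa(u)\sim c_Ku^\ell$ as $u\to0$, is at least $p$. Finally, one of the following holds.

(a) $K(z)$ is proportional to $(1-|z|^2)^\gamma$ on the unit ball, with $\gamma\ge s$. Here $\ell=2$, and $\kappa(u)=O(u^{-\tau})$ with $\tau=\gamma+(d+1)/2$.

(b) $\kappa(u)=O(u^{-\tau})$ for some $\tau>\max(d,s+d/2)$, and $F=2\kappa-\kappa^2$ satisfies

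$$\int_0^\infty F(u)u^{a-1}du>0\qquad\text{for }0<a\le d.\tag{3.1}$$

**(A.4)** The only smooth solutions $g$ of $f\Delta^{\ell/2}g=g\Delta^{\ell/2}f$ are the multiples of $f$. Here $\Delta$ is the Laplacian.

**(A.5)** Bandwidths are selected from $[\underline h_n,\bar h_n]$, where $\underline h_n=n^{-a_0}$ with $1/(2p+d)<a_0<1/d$, $\bar h_n\to0$ and $\bar h_n\log n\to\infty$. The value $CV(\hat h)$ is within $1/n$ of the infimum over this interval.

Assumption (A.4) is automatic for second order kernels, since the equation then reads $\operatorname{div}(f^2\nabla(g/f))=0$. For any order it holds if $\|\Delta^{\ell/2}f/f\|_\infty<(2\pi)^\ell$, because no nonzero solution can then have mean zero.

At $a=d$, condition (3.1) is the condition $\int K^2<2K(0)$ of Stone (1984). Given the decay in (b), it holds for all $0<a\le d$ if $\kappa\ge0$, or if $K$ is nonnegative and radially nonincreasing (see the proof of Lemma 6). Kernels of every even order $2j$ are obtained from $\kappa=1-(1-\kappa_0^2)^j$, where $\kappa_0$ is the transform of a smooth radial density with small support.

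Below, $c$ and $C$ denote positive constants which do not depend on $n$, $m$ or the bandwidths. An event holds *with high probability* (w.h.p.) if its probability tends to one uniformly over $m\in\Theta_p$.

**Theorem 1:** Under (A.1)–(A.5), for each $1\le q\le\infty$ there are $c$ and $C$ such that

$$\sup_{m\in\Theta_p}P[L_q(\hat h)>C\psi_n]\to0,\qquad \sup_{m\in\Theta_p}P[L_q(\hat h)>c\psi_n]\to1 .$$

For smooth kernels, the threshold $q^*$ is the tail index of the spatial distribution of the error.

**Theorem 2:** Assume (A.1)–(A.5) and $\tau>d$. Let $V(t)$ be the volume of the set where $|D^\alpha(\hat m_{\hat h}-m)|>tr_n$. Then w.h.p.

$$V(t)\le Ct^{-q^*}\qquad\text{for all }t>0 .$$

There is a sequence of regression functions in $\Theta_p$ for which, with probability tending to one,

$$V(t)\ge ct^{-q^*}\qquad\text{for all }1\le t\le c(\delta_n/h_*)^{p-s}.$$

The unfavorable functions in these theorems change with $n$. The next result shows that a power of $n$ is also lost for a fixed function whenever $p<\ell$.

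**Theorem 3:** Assume (A.1)–(A.5), $\tau>d$, $p<\ell$ and $q^*<q\le\infty$. Put

$$\bar\delta=n^{-1/\min(2p+2d,\;2\ell+d)},\qquad \bar\psi_n=r_n(\bar\delta/h_*)^{p-s-(2p+d)/q}.$$

Then $L_q(\hat h)=O_p(\bar\psi_n)$ for every fixed $m\in\Theta_p$. For every positive sequence $\varepsilon_n\to0$ there is a fixed $m\in\Theta_p$ with

$$\limsup_{n\to\infty} P[L_q(\hat h)>\varepsilon_n\bar\psi_n]=1 .$$

The last theorem shows that the loss is forced by the goal of $L^2$ optimality.

**Theorem 4:** Assume (A.1)–(A.5), and let $1\le A_n\le n^{d/(2p+d)-\varepsilon}$ for some $\varepsilon>0$. Let $\tilde h\in[\underline h_n,\bar h_n]$ be any selector, possibly depending on $m$, such that w.h.p. $M(\tilde h)\le A_n\inf_hM(h)$. Then for $1\le q\le\infty$,

$$\sup_{m\in\Theta_p}P\big[L_q(\tilde h)>c\,(nA_n)^{-(p-s+d/q)/(2p+2d)}\big]\to1 .$$

Thus, for $\tau>d$ and $q>q^*$, no selector with bounded inefficiency $A_n$ improves on the rate of cross-validation. Stone's rate can be recovered only by allowing the inefficiency to reach a power of $n$.

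The uniform kernel ($\gamma=0$) has $\tau=d$ when $d=1$ and $\tau<d$ when $d\ge2$. The Epanechnikov kernel ($\gamma=1$) has $\tau=d$ when $d=3$ and $\tau<d$ when $d\ge4$. In those higher dimensions a smoother nonnegative kernel is better in the uniform norm by a power of $n$. This may be compared with the inadmissibility results of Cline (1988), which also involve the Fourier transform of the kernel but concern mean integrated square error.

Boundaries, rough design densities, kernels of unbounded support and vectors of bandwidths are not treated here.

## 4. PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2

Put $R=\nu(h_*)=h_*^{2p}$ and $\rho=\nu(n^{-1/(3p+2d)})$. Since $(R/n)^{1/2}=\nu(n^{-1/(4p+2d)})$, for large $n$

$$(R/n)^{1/2}+\nu(\bar h_n)\le n^{-c}\rho,\qquad \rho\le n^{-c}\nu(n^{-1/(2p+2d)})\le n^{-c}\min(R,\delta_n^{2p+d}).\tag{4.1}$$

Three lemmas are needed. The first is a version of the Härdle–Marron expansion with an explicit remainder. Let $RSS=n^{-1}\sum\epsilon_j^2$.

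**Lemma 1:** There is a nonrandom $v(h)$, with $c\nu(h)\le v(h)\le C\nu(h)$, such that for each $\varepsilon>0$, w.h.p., for all $h\in[\underline h_n,\bar h_n]$,

$$|CV(h)-RSS-B(h)-v(h)|\le n^\varepsilon M(h)^{1/2}[n^{-1/2}+\nu(h)].$$

**Lemma 2:** Let $h_0\in[\underline h_n,n^{-c}]$ be nonrandom, and let $Z(x)=\sup_{h_0\le h\le\bar h_n}|D^\alpha(\hat m_h-m_h)(x)|$. For each $q<\infty$ and $\varepsilon>0$, w.h.p.,

$$\|Z\|_q\le Ch_0^{-s}\nu(h_0)^{1/2},\qquad\|Z\|_\infty\le n^\varepsilon h_0^{-s}\nu(h_0)^{1/2}.$$

The third lemma is the main step. It bounds, scale by scale, the bias left by a nearly optimal bandwidth. Write $u[\omega]$, $\omega\in2\pi\mathbb Z^d$, for the Fourier coefficients of a function $u$. Put

$$\tau'=\min(\tau,d+1),\qquad\sigma_\delta(\omega)=(1+\delta|\omega|)^{-\tau'},\qquad U(\delta)=\sum_{j\ge0}2^{-j\tau'}\min\{\nu(2^{-j}\delta),R\}.$$

For $\delta\ge h_*$,

$$U(\delta)\asymp\begin{cases}\nu(\delta),&\tau>d,\\ \nu(\delta)[1+\log(\delta/h_*)],&\tau=d,\\ R(h_*/\delta)^\tau,&\tau<d.\end{cases}\tag{4.2}$$

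In every case $U(\delta_n)\asymp\delta_n^{2p+d}$. For a given $h$, let $b=f^{1/2}(m-m_h)$ and

$$\mathcal E(\delta)=\sum_{|\omega|\le1/\delta}|b[\omega]|^2,\qquad T(\delta)=\sum_\omega\sigma_\delta(\omega)|b[\omega]|^2 .$$

**Lemma 3:** Let $h$ be sufficiently small. Then $B(\delta)\le CB(h)$ for $0<\delta\le h$. Suppose in addition that

$$B(h)\le CR,\qquad B(h)-B(\delta)\le C\nu(\delta)+\rho\quad\text{for all }0<\delta\le h.\tag{4.3}$$

Then for $0<\delta\le h$,

$$T(\delta)\le C[U(\delta)+\rho],\qquad\mathcal E(\delta)\le C[\nu(\delta)+\rho+(\delta/h)U(\delta)].\tag{4.4}$$

The upper bounds are now deduced from these lemmas. For small $\varepsilon$, the remainder in Lemma 1 is at most $\frac12[B(h)+v(h)]+Cn^{2\varepsilon-1}$. Also $B(h)\le Ch^{2p}$, because $p\le\ell$. Hence w.h.p.

$$M(\hat h)\le C\inf_hM(h)+\rho\le CR,\qquad\text{and so }\hat h\ge ch_*.\tag{4.5}$$

A second use of Lemma 1, with (4.1), shows that for each fixed $C_0$, w.h.p.,

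$$B(\hat h)+c\nu(\hat h)\le B(h)+C\nu(h)+\rho\quad\text{for all }h\in[\underline h_n,\bar h_n]\text{ with }M(h)\le C_0R.\tag{4.6}$$

The constants $c$ and $C$ here do not depend on $C_0$.

It follows that $h=\hat h$ satisfies (4.3) w.h.p. For $\delta\le h_*$ this is a consequence of (4.5). For $h_*\le\delta\le\hat h$, the first assertion of Lemma 3 gives $M(\delta)\le CR$, so (4.6) applies.

Fix such an $h$, and write $e=m-m_h$. The Hölder norm of order $p$ of $b$ is bounded, and Taylor's theorem gives $\|D^\beta b\|_\infty\le Ch^{p-|\beta|}$ for $|\beta|\le s$. Let $\Pi_\delta$ multiply Fourier coefficients by $\chi(\delta\omega)$, where $\chi$ is smooth, equals one near zero, and vanishes outside the unit ball. For $|\beta|\le s$,

$$\|D^\beta(b-\Pi_\delta b)\|_\infty\le C\delta^{p-s},\qquad\|D^\beta\Pi_\delta b\|_2^2\le C\delta^{-2s}\mathcal E(\delta),\qquad\|D^\beta\Pi_\delta b\|_\infty^2\le C\delta^{-2s-d}\mathcal E(\delta).$$

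Since $e=f^{-1/2}b$, Chebyshev's inequality gives

$$\operatorname{vol}\{|D^\alpha e|>C\delta^{p-s}\}\le C\delta^{-2p}\mathcal E(\delta).\tag{4.7}$$

If $\delta_n\le h$, then $\mathcal E(\delta_n)\le C\delta_n^{2p+d}$ by (4.1) and (4.4). Hence, whether or not $\delta_n\le h$,

$$\|D^\alpha e\|_\infty\le C\min(h,\delta_n)^{p-s}.\tag{4.8}$$

Now let $q<\infty$ and put $a=q(p-s)-2p$, so that $q=q^*$ corresponds to $a=\theta$. Since the norms increase with $q$, it is enough to consider $a>0$. By (4.4), (4.7) and (4.8),

$$\|D^\alpha e\|_q^q\le Cr_n^q+C\sum_\delta\delta^a[\nu(\delta)+\rho+(\delta/h)U(\delta)],\tag{4.9}$$

where $\delta$ runs over the numbers $2^jh_*\le\min(h,\delta_n)$, $j\ge0$. Note that $h_*^aR=r_n^q$, that $\nu(\delta)\le U(\delta)$, and that the terms in $\rho$ total at most $C\delta_n^aU(\delta_n)$. The sum is evaluated by (4.2).

- If $a<\theta$, it is at most $Cr_n^q$.
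- If $a>\theta$, it is at most $C\delta_n^aU(\delta_n)\le C\delta_n^{q(p-s)+d}$.
- If $a=\theta$, use $\sum\delta/h\le2$. Each of the three parts is then at most $Cr_n^q$ when $\tau<d$, and at most $Cr_n^q\log n$ when $\tau\ge d$.

Thus $\|D^\alpha e\|_q\le C\psi_n$ for all $q$. By Lemma 2 with $h_0=ch_*$, the random part contributes at most $Cr_n$ when $q<\infty$, and at most $n^\varepsilon r_n=o(\psi_n)$ when $q=\infty$. This proves the upper bound in Theorem 1.

When $\tau>d$, the right side of (4.7) is at most $C(h_*/\delta)^{2p+d}$ for $h_*\le\delta\le\min(h,\delta_n)$. This, (4.8) and Lemma 2 with $q=q^*$ prove the upper bound in Theorem 2.

## 5. PROOFS OF LEMMAS 1 AND 2

For a random variable $W$ and a number $a$, write $W\prec a$ if $E|W|^k\le C_{k,\varepsilon}(n^\varepsilon a)^k$ for all $k$ and $\varepsilon>0$, uniformly in $m$, $h$ and any indices. Such bounds may be multiplied, and they persist for maxima of polynomially many variables.

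The following consequence of Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) will be used. Let $S$ be a function of independent observations, and let $S^{(i)}$ be its value when the $i$th is replaced by an independent copy. Then for $k\ge2$,

$$E|S-ES|^k\le C_kE\Big[\sum_i(S-S^{(i)})^2\Big]^{k/2}.\tag{5.1}$$

**Proof of Lemma 1**

First fix $h$. Write $\nu=\nu(h)$, $e=m-m_h$, $e_j=e(X_j)$, and

$$a_{ji}=\frac{K_h(X_j-X_i)[Y_i-m_h(X_j)]}{(n-1)f_h(X_j)},\qquad d_{ji}=\frac{K_h(X_j-X_i)-f_h(X_j)}{(n-1)f_h(X_j)}.$$

Given $X_j$, the sums $A_j=\sum_{i\ne j}a_{ji}$ and $D_j=\sum_{i\ne j}d_{ji}$ have independent centered terms. Rosenthal's inequality gives $A_j,D_j\prec\nu^{1/2}$. By (A.1), $v(h)=EA_1^2\asymp\nu$. Define

$$\Gamma_j=\frac{A_j}{\max(1+D_j,\frac12)},\qquad S=n^{-1}\sum_j[(\epsilon_j+e_j-\Gamma_j)^2-\epsilon_j^2].$$

Then $S=CV(h)-RSS$ whenever $\max_j|D_j|\le\frac12$.

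The error $\epsilon_1$ is centered given $X_1$ and the other observations, so $ES=E(e_1-\Gamma_1)^2$. Since $Ee_1A_1=0$ and $\Gamma_1-A_1\prec\nu$,

$$ES-B(h)-v(h)\prec M(h)^{1/2}\nu.\tag{5.2}$$

To apply (5.1), let $\Gamma_j^i$ be $\Gamma_j$ with $a_{ji}$ and $d_{ji}$ omitted. Let $S_i$ be $S$ with its $i$th term omitted and each $\Gamma_j$ replaced by $\Gamma_j^i$. Then $S_i$ does not involve the $i$th observation, and

$$n(S-S_i)=(e_i-\Gamma_i)(2\epsilon_i+e_i-\Gamma_i)-\sum_{j\ne i}(\Gamma_j-\Gamma_j^i)(2\epsilon_j+2e_j-\Gamma_j-\Gamma_j^i).$$

Put $w_{ji}=n^{-1}[1+|K_h(X_j-X_i)|]$, so that $|a_{ji}|\le C(1+|Y_i|)w_{ji}$ and $|d_{ji}|\le Cw_{ji}$. The function $1/\max(1+t,\frac12)$ is Lipschitz and equals one at zero. Therefore

$$(\Gamma_j-\Gamma_j^i-a_{ji})/w_{ji}\prec\nu^{1/2}.$$

Rosenthal's inequality, applied conditionally on the $i$th observation, gives

$$\sum_{j\ne i}w_{ji}\prec1,\qquad\sum_{j\ne i}\epsilon_ja_{ji}\prec\nu^{1/2},\qquad\Big[\sum_{j\ne i}w_{ji}|e_j|-C\bar e(X_i)\Big]_+\prec\nu^{1/2},$$

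where $\bar e=|e|+|K_h|*|e|+\|e\|_1$. These bounds combine to give

$$n|S-S_i|\big/[\bar e(X_i)+\nu^{1/2}]\prec1 .$$

The same holds for $S^{(i)}-S_i$, with $X_i$ replaced by its copy. The function $\bar e$ is bounded and $E\bar e(X)^2\le CB(h)$, so $\sum_i\bar e(X_i)^2\prec nB(h)+1$. It follows from (5.1) that

$$S-ES\prec[M(h)/n]^{1/2}.$$

Since $\nu\le n^{-c}$, this and (5.2) prove the lemma on a geometric grid of bandwidths with ratio $1+n^{-3}$.

Finally, let $h_1<h_2$ be adjacent grid points, and let $\xi(z)$ be the variation of $K_0$ on $[|z|^2/h_2^2,|z|^2/h_1^2]$. Then $|K(z/h)-K(z/h_1)|\le\xi(z)$ for $h_1\le h\le h_2$. Also $\xi$ is bounded and $\int\xi\le Cn^{-3}$.

Put $\Omega=\sum_{i\ne j}\xi(X_i-X_j)$. In the expansion of $E\Omega^k$, consider a term whose graph of index pairs has a spanning forest with $l$ edges. It involves at most $2l$ indices and is at most $C_kn^{-3l}$. Hence $\Omega\prec1$.

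W.h.p. all the sums $\sum_{i\ne j}K((X_j-X_i)/h_1)$ exceed $cnh_1^d$. So, simultaneously for all grid intervals, $CV$ varies on $[h_1,h_2]$ by at most $n^\varepsilon\nu(h_1)/n$. The function $B$ varies there by $O(n^{-3})$. Extending $v$ from the grid as a step function completes the proof.

**Proof of Lemma 2**

Let $\Xi(x)$ be the supremum, over $h_0\le h\le\bar h_n$, $|\beta|\le s$ and $l\in\{0,1\}$, of the absolute deviation from its mean of

$$(nh^d)^{-1}\sum_iY_i^l\,(D^\beta K)((x-X_i)/h).$$

The means are bounded and $f_h\ge c$. By the quotient rule, $Z\le Ch_0^{-s}\Xi$ as soon as $\|\Xi\|_\infty$ is small.

Restrict $h$ to $[h_1,2h_1]$, and $x$ to a cube with side $h_1$ and center $x_0$. The summands then have envelope $\mathcal F=C(1+|Y|)1\{|X-x_0|\le Ch_1\}$. Each $D^\beta K$ is a finite sum of polynomials times functions of $|z|^2$ of bounded variation. The class therefore has uniformly polynomial covering numbers (Nolan and Pollard, 1987).

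For such a class, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $k$th moment of the supremum of the centered averages by $C_kE[n^{-2}\sum_i\mathcal F(X_i,Y_i)^2]^{k/2}$. By Rosenthal's inequality this is at most $C_k(h_1^d/n)^{k/2}$. Summing over $h_1=2^jh_0$, and maximizing over cubes, gives

$$E\,\Xi(x)^k\le C_k\nu(h_0)^{k/2},\qquad\|\Xi\|_\infty\prec\nu(h_0)^{1/2}.$$

This proves the second assertion.

One observation contributes at most $Cn^{-1}(1+|Y_i|)\max(h_0,|x-X_i|)^{-d}$ to the sums defining $\Xi(x)$. Replacing it therefore changes $\int\Xi^q$ by an amount $\prec n^{-1}\nu(h_0)^{(q-1)/2}$. By (5.1), the variance of $\int\Xi^q$ is at most $Cn^\varepsilon h_0^d\nu(h_0)^q=o(\nu(h_0)^q)$. Chebyshev's inequality gives the first assertion.

## 6. PROOF OF LEMMA 3

There are two difficulties. The map $m\mapsto m_h$ is not a convolution unless $f$ is constant. Also, the gain $F=2\kappa-\kappa^2$ from smoothing may be negative at some frequencies, so one scale might mask another. Lemmas 4 and 5 deal with the first difficulty and Lemma 6 with the second.

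Put $\langle\omega\rangle=1+|\omega|$. Call a positive weight $\lambda$ *moderate* if $\lambda(\omega+\omega')\le C\lambda(\omega)\langle\omega'\rangle^C$, and define

$$\|u\|_{(\lambda)}^2=\sum_\omega\lambda(\omega)^2|u[\omega]|^2 .$$

By Young's inequality, multiplication by a smooth function is bounded in this norm, with a bound proportional to one of its $C^k$ norms. Products and real powers of moderate weights are moderate. The weights $\sigma_h$ and $\mu_h(\omega)=\min(h\langle\omega\rangle,1)^\ell$ are moderate, uniformly in $h\le1$. By (A.3),

$$|\kappa(h|\omega|)|\le C\sigma_h(\omega),\qquad1-\kappa(h|\omega|)+h^\ell\asymp\mu_h(\omega).$$

Adding a constant to $m$ does not change $b$. In this section it is therefore assumed that $g=mf$ is orthogonal to $f$. The next lemma is a strong converse inequality in the sense of Ditzian and Ivanov (1993).

**Lemma 4:** For bounded moderate $\lambda$ and small $h$, $\ \|g\|_{(\lambda\mu_h)}\le C\|b\|_{(\lambda)}$.

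**Proof of Lemma 4**

Define the self-adjoint operators

$$P_hg=g-K_h*g-(1-f_h/f)g,\qquad Pg=c_K\big[(-\Delta)^{\ell/2}g-f^{-1}g\,(-\Delta)^{\ell/2}f\big].$$

Then $P_hg=f_hf^{-1/2}b$. In every $C^k$ norm, $1-f_h/f=O(h^\ell)$, and $h^{-\ell}P_h\zeta\to P\zeta$ for smooth $\zeta$. Hence

$$\|g\|_{(\lambda\mu_h)}\le C\|b\|_{(\lambda)}+C_1h^\ell\|g\|_{(\lambda)}.\tag{6.1}$$

Choose $J$ with $C_1J^{-\ell}\le\frac14$, and let $h\le1/J$. Frequencies with $\langle\omega\rangle\ge J$ contribute at most $\frac14\|g\|_{(\lambda\mu_h)}$ to the last term.

Consider one of the finitely many other frequencies. By (A.4) and the Fredholm alternative for the elliptic operator $P$, there are a smooth $\zeta$ and a constant $c_\omega$ with $P\zeta=e^{i\omega\cdot x}-c_\omega f$. Since $g$ is orthogonal to $f$, in terms of the $L^2$ inner product,

$$h^\ell g[\omega]=(P_hg,\zeta)+h^\ell(g,P\zeta-h^{-\ell}P_h\zeta).$$

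The Cauchy–Schwarz inequality and moderation give

$$h^\ell\lambda(\omega)|g[\omega]|\le C\|b\|_{(\lambda)}+o(1)h^\ell\|g\|_{(\lambda)}\qquad\text{as }h\to0.$$

Since $h^\ell\le\mu_h$, all terms involving $g$ can be absorbed into the left side of (6.1).

**Lemma 5:** For small $h$ and $0<\delta\le h$,

$$\Big|B(h)-B(\delta)-\sum_\omega F(\delta|\omega|)\,|b[\omega]|^2\Big|\le C(\delta/h)T(\delta).$$

**Proof of Lemma 5**

Put $\chi_h=f/f_h-1$, $z_h=(1+\chi_h)K_h*g$ and $u=g-z_h=f^{1/2}b$. Direct substitution shows that

$$f^{1/2}(m-m_\delta)=b-K_\delta*b-r,$$

where

$$r=\big[f^{-1/2}K_\delta*u-K_\delta*(f^{-1/2}u)\big]+f^{-1/2}\chi_\delta K_\delta*g-f^{-1/2}(z_h-K_\delta*z_h).$$

Since $K$ has compact support, its transform is unchanged by convolution with a suitable Schwartz function. Thus $\kappa'$ obeys the same decay bound as $\kappa$, and

$$|\kappa(\delta|\omega|)-\kappa(\delta|\omega'|)|\le C\delta\langle\omega-\omega'\rangle^{1+\tau'}\sigma_\delta(\omega').$$

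This bounds the first term of $r$, by Young's inequality. Altogether, for moderate $\lambda$,

$$\|r\|_{(\lambda)}\le C\big[\delta\|b\|_{(\lambda\sigma_\delta)}+\delta^\ell\|g\|_{(\lambda\sigma_\delta)}+\|g\|_{(\lambda\mu_\delta\sigma_h)}\big].$$

Since $\tau'\ge1$, inspection of the ranges $\langle\omega\rangle\le1/h$, $1/h\le\langle\omega\rangle\le1/\delta$ and $\langle\omega\rangle\ge1/\delta$ shows that

$$\delta^\ell\sigma_\delta+\mu_\delta\sigma_h\le C(\delta/h)\sigma_\delta\mu_h .$$

Lemma 4 therefore gives $\|r\|_{(\lambda)}\le C(\delta/h)\|b\|_{(\lambda\sigma_\delta)}$ for $\lambda=1$ and for $\lambda=\sigma_\delta^{-1/2}$. It follows that $\|r\|_2^2$ and $|(b-K_\delta*b,r)|$ are at most $C(\delta/h)T(\delta)$. Finally,

$$\|b\|_2^2-\|b-K_\delta*b\|_2^2=\sum_\omega F(\delta|\omega|)|b[\omega]|^2 ,$$

which proves the lemma.

The negative values of $F$ are removed by averaging over smaller bandwidths. The next lemma is a continuous analog of the theorem of Pólya (1928) on multiplying a positive polynomial so as to make its coefficients positive.

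**Lemma 6:** There is a probability measure $W$ on $(0,1]$ such that $\int t^{-d}W(dt)<\infty$ and $\int F(tu)W(dt)>0$ for all $u\ge0$.

**Proof of Lemma 6**

Let $\phi$ be a smooth probability density supported in $[\frac12,1]$, and put $\bar F(u)=\int F(tu)\phi(t)dt$. It is first shown that $\bar F$ satisfies (3.1), and that $\bar F(u)=O(u^{-a_2})$ for some $a_2>d$. In case (b) of (A.3) this is immediate.

In case (a), the function $\int K_t\phi(t)dt$ is infinitely differentiable. This is clear for $|z|<\frac12$, and follows for $z\ne0$ on substituting $t=|z|/t'$. Its transform therefore decays rapidly. Also $\kappa(u)^2=O(u^{-d-1})$, so $a_2=d+1$ will do.

Next, for $0<a<d$, the transform of $|\omega|^{a-d}$ is a positive multiple of $|z|^{-a}$. Thus $\int\bar F(u)u^{a-1}du$ is a positive multiple of $\int(2K-K*K)(z)|z|^{-a}dz$. This is positive, because the rearrangement inequality gives $\int K(z)|z+y|^{-a}dz\le\int K(z)|z|^{-a}dz$ for every $y$. For $a=d$ one obtains a positive multiple of $2K(0)-\int K^2>0$.

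Now put $F_1(z)=\bar F(e^z)$. By continuity there is $a_1\in(d,a_2)$ such that $\int F_1(z)e^{az}dz>0$ for $0<a\le a_1$. Choose $z_0$ with $F_1\ge\frac12$ on $(-\infty,z_0]$. For $\eta>0$ define

$$\Lambda(y)=\int_0^{\max(y,0)}\min(\eta t,a_1)dt,\qquad I_\eta(x)=\int_0^\infty F_1(x-y)e^{-\Lambda(y)}dy .$$

It is claimed that $I_\eta$ is everywhere positive for small $\eta$. Suppose instead that $I_\eta(x_\eta)\le0$ along a sequence $\eta\to0$. Then $x_\eta>z_0$, and it may be assumed that $\Lambda'(x_\eta)\to a\in[0,a_1]$. Write

$$e^{\Lambda(x_\eta)}I_\eta(x_\eta)=\int_{-\infty}^{x_\eta}F_1(z)\exp[\Lambda(x_\eta)-\Lambda(x_\eta-z)]\,dz .$$

The exponent tends to $az$ for each $z$. The integrand is positive for $z\le z_0$. For $z>z_0$ it is dominated by the integrable function $|F_1(z)|e^{a_1\max(z,0)}$. If $a=0$, Fatou's lemma shows that the integral tends to infinity. If $a>0$, then $x_\eta\to\infty$, and the lower limit is at least $\int F_1(z)e^{az}dz>0$. Either case is a contradiction.

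Fix such an $\eta$. Let $W$ be the law of $te^{-y}$, where $t$ has density $\phi$, and $y\ge0$ is independent of $t$ with density proportional to $e^{-\Lambda(y)}$. Since $e^{-\Lambda(y)}\le Ce^{-a_1y}$ and $a_1>d$, this measure has both properties.

**Proof of Lemma 3**

The first assertion follows from Lemma 5, since $F$ is bounded and $T(\delta)\le B(h)$.

For the second, apply Lemma 5 and (4.3) at $t\delta$, and integrate with respect to $W(dt)$. The continuous function $\int F(tu)W(dt)$ is positive, and hence bounded away from zero on $[0,1]$. Also $tT(t\delta)\le t^{1-\tau'}T(\delta)\le t^{-d}T(\delta)$. Together with $\mathcal E(\delta)\le B(h)\le CR$, this gives

$$\mathcal E(\delta)\le C\big[\min\{\nu(\delta),R\}+\rho+(\delta/h)T(\delta)\big].\tag{6.2}$$

Now $T(\delta)\le C\sum_{j\ge0}2^{-j\tau'}\mathcal E(2^{-j}\delta)$ and $2^{-j\tau'}T(2^{-j}\delta)\le T(\delta)$. Therefore

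$$T(\delta)\le C[U(\delta)+\rho]+C(\delta/h)T(\delta).$$

This proves the bound on $T$ for $\delta\le h/A$, where $A$ is a large constant. It extends to $\delta\le h$, because $T(\delta)\le T(\delta/A)$ and $U(\delta/A)\le A^dU(\delta)$. Substitution in (6.2) completes the proof.

## 7. PROOF OF THE LOWER BOUNDS IN THEOREMS 1 AND 2

Let $\varphi=\Delta^k\varphi_0$, where $\varphi_0\ne0$ is smooth with compact support in $(0,1)^d$, and $k\ge\tau$ is an integer. A *peak of width* $\delta$ is a function $\eta\delta^p\varphi((x-x_0)/\delta)$, where $\eta$ is a small constant. For small $\eta$, any sum of peaks in disjoint cubes belongs to $\Theta_p$.

On a fixed fraction of its cube, the derivative $D^\alpha$ of a peak has absolute value at least $c\eta\delta^{p-s}$. On the other hand, if $m$ consists of at most $J$ peaks of width $\delta$ within distance $2h$ of $x$, then

$$|D^\alpha m_h(x)|\le C\eta J(\delta/h)^{d+s}\delta^{p-s}.\tag{7.1}$$

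It is convenient to write $B(h)=\int m^2f-G(h)$, where

$$G(h)=\int(2mm_h-m_h^2)f .$$

All the functions in this section satisfy $\|m\|_2^2\le CR$. Hence (4.6) gives, w.h.p.,

$$c\nu(\hat h)-G(\hat h)\le C\nu(h)-G(h)+\rho\qquad\text{for }h_*\le h\le\bar h_n.\tag{7.2}$$

**The case $\tau>d$.** For each $\delta=2^{-j}$ in $[2h_*,\delta_n]$, take $\lfloor(\delta_n/\delta)^{2p+2d}\rfloor$ dyadic cubes of side $\delta$. Their total volume lies between $\frac12(h_*/\delta)^{2p+d}$ and $(h_*/\delta)^{2p+d}$. These volumes sum to less than one, so all the cubes can be made disjoint by placing the largest first. Let $m$ have one peak in each cube.

The sum of the peaks of width $\delta$ has squared $L^2$ norm at most $C\eta^2\nu(\delta)$. It is also $\delta^{2k}\Delta^k$ applied to a function with the same bound. Use the first fact for $|\omega|>1/\delta$ and the second for $|\omega|\le1/\delta$. For $d<a\le4k$, the triangle inequality then gives

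$$\sum_\omega(1+h|\omega|)^{-a}|m[\omega]|^2\le C\eta^2\Big[\sum_\delta\nu(\delta)^{1/2}\min(1,\delta/h)^{a/2}\Big]^2\le C\eta^2\nu(h).$$

Take $a=\tau'$ and $a=2\tau-2s$, and use the multiplication property of section 6. This yields

$$|G(h)|\le C\eta^2\nu(h),\qquad\|D^\alpha m_h\|_2^2\le Ch^{-2s}\nu(h).$$

For small $\eta$, (7.2) with $h=\bar h_n$ now gives $\nu(\hat h)\le C\rho$, that is, $\hat h\ge cn^{-1/(3p+2d)}$. By Lemma 2 it follows that, with probability tending to one,

$$\|D^\alpha\hat m_{\hat h}\|_2^2\le n^{-c}\delta_n^{-2s}\nu(\delta_n).$$

For each of the widths $\delta$, $|D^\alpha m|\ge c_1\delta^{p-s}$ on a set of volume at least $c(h_*/\delta)^{2p+d}$. By Chebyshev's inequality, $|D^\alpha\hat m_{\hat h}|$ exceeds $\frac12c_1\delta^{p-s}$ on a fraction of this set which tends to zero, uniformly in $\delta$. This is the lower bound in Theorem 2.

The lower bound in Theorem 1 follows directly for $q=\infty$. For $q<\infty$ it follows from $L_q(\hat h)^q=qr_n^q\int_0^\infty t^{q-1}V(t)dt$.

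**The case $\tau\le d$.** Here $K$ is of type (a) and $s\le1$, so it may be assumed that $D^\alpha=(\partial/\partial x_1)^s$. Write $H=\delta_n$. Let $N$ run over the powers of 4 in $[(Hh_*)^{-1/2},h_*^{-1}]$, and note that $NH\ge n^c$. Put $a_N^2=\eta N^d/n$. For a smooth $\chi\ge0$, not identically zero and supported in $(\frac14,\frac12)$, define

$$u(x)=\chi(x_1)\sum_Na_N\Big[\cos(Nx_1^2)+\cos\big(N(x_1-H)^2+\tfrac{\pi\tau}2\big)\Big].$$

Each oscillation is thus accompanied by an echo at distance $H$. The Hölder norm of $u$ is at most $C\sum a_NN^p\le C\eta^{1/2}$. Write $u_h=K_h*(uf)/f_h$ and $Q(h)=\int uu_hf$. It will be shown that

$$|Q(h)|\le C\eta\nu(h)\quad\text{for }h\le H/2,\qquad Q(H)\ge c\eta U(H).\tag{7.3}$$

Write $Q(h)$ as a double integral against $K_h(z)w(x,z)$, where

$$w(x,z)=\chi(x_1)\chi(x_1-z_1)f(x)f(x-z)/f_h(x)$$

has bounded derivatives of all orders. Expand the products of cosines. A term containing a sum of phases, or two different values of $N$, has a phase whose $x_1$ derivative is of the order of the larger $N$. By integration by parts, it is smaller than every power of $1/n$. The other terms total

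$$\tfrac12\sum_Na_N^2\operatorname{Re}\sum_{j,l\in\{0,1\}}e^{i(j-l)\pi\tau/2}I_{jl},$$

where, with $y=z_1+(l-j)H$,

$$I_{jl}=\iint K_h(z)w(x,z)\exp\{iNy(2x_1-2jH-y)\}\,dx\,dz .$$

The integral over $x$ decays faster than every power of $N|y|$. It is useful to substitute $z_1=ht$ and $(z_2,\dots,z_d)=h(1-t^2)^{1/2}t'$, where $|t|,|t'|\le1$ and $t'$ is absent if $d=1$. Then

$$K_h(z)dz=c(1-t^2)^{\tau-1}(1-|t'|^2)^\gamma\,dt\,dt'.$$

There are three cases.

(i) Let $j=l$. Split the integral by a smooth partition of unity into parts with $|t|\ge\frac14$ and $|t|\le\frac12$. In the first part $N|y|\ge Nh/4$. In the second, the amplitude is smooth in $t$ and the phase has $t$ derivative of order $Nh$, so integration by parts applies. Thus $|I_{jj}|\le C(1+Nh)^{-d-1}$.

(ii) Let $j\ne l$ and $h\le H/2$. Then $N|y|\ge NH/2$, so $I_{jl}$ is smaller than every power of $1/n$.

(iii) Let $j\ne l$ and $h=H$. In $I_{01}$ substitute $\xi=2NH(1+t)$. By dominated convergence, uniformly in $N$,

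$$(NH)^\tau I_{01}\to c\int_0^\infty\xi^{\tau-1}\Big[\int\chi(x_1)^2f(x)e^{i\xi x_1}dx\Big]d\xi=c\,\Gamma(\tau)e^{i\pi\tau/2}\int\chi(x_1)^2f(x)x_1^{-\tau}dx .$$

The equality follows by inserting $e^{-\varepsilon\xi}$ and letting $\varepsilon\to0$. In the same way, $(NH)^\tau I_{10}$ tends to the complex conjugate.

The first part of (7.3) follows from (i) and (ii), since $\sum_Na_N^2(1+Nh)^{-d-1}\le C\eta\nu(h)$. The second follows from (i) and (iii), since $\sum_Na_N^2(NH)^{-\tau}\asymp\eta U(H)$ by (4.2).

The term of $u$ with index $N$ has Fourier coefficients smaller than every power of $1/n$ at frequencies $|\omega|\le N/4$. Hence, for $h\ge H/2$ and $|\beta|\le s$,

$$\|D^\beta u_h\|_2\le C\sum_Na_NN^{|\beta|}(NH)^{-\tau}.$$

Since $NH\ge n^c$, this implies

$$\|u_H\|_2^2=o(U(H)),\qquad\sup_{h\ge H/2}\|D^\alpha u_h\|_2=o(r_n).\tag{7.4}$$

Now let $m$ be the sum of $u$ and one peak of width $H/A$ at the origin, where $A$ is a large constant. For small $\eta$, $m\in\Theta_p$. The two supports are a fixed distance apart, so their contributions to $G$ add. That of the peak is at most $C\eta^2A^{-d}U(H)$ in absolute value.

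Take $h=H$ in (7.2). Since $\nu(H)+\rho=o(U(H))$, it follows from (7.3) and (7.4) that the right side is at most $-c\eta U(H)$. If $\hat h\le H/2$ and $\eta$ is small, the left side is at least $-C\eta^2A^{-d}U(H)$, which is impossible. Thus $\hat h>H/2$ with probability tending to one.

By Lemma 2, the random part of the error is then uniformly $o(r_n)$. By (7.1) with $A$ large, the peak gives

$$L_q(\hat h)\ge c\delta_n^{p-s+d/q}.$$

Also, integrating $D^\alpha u$ against $\exp(-iNx_1^2)$ for the largest $N$ shows that $\|D^\alpha u\|_1\ge ca_NN^s\ge cr_n$. With (7.4), this gives $L_q(\hat h)\ge cr_n$. For $\tau\le d$, the larger of these two bounds has the order of $\psi_n$ in each case of (2.1). Theorems 1 and 2 are now proved.

## 8. PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3**

Note that $\bar\delta=\min(\delta_n,n^{-1/(2\ell+d)})$, that $\bar\delta/h_*\ge n^c$, and that $\rho\le\nu(\bar\delta)$. By (4.5) and Lemma 2, the random part of the error is uniformly at most $n^\varepsilon r_n$, which is $o(\bar\psi_n)$ for small $\varepsilon$. This proves the upper bound for constant $m$. If $\bar\delta=\delta_n$, the upper bound is contained in Theorem 1.

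In the remaining case, $\nu(\bar\delta)=\bar\delta^{2\ell}$ and $m$ is not constant. Lemma 4 with $\lambda=\sigma_h^{1/2}$ gives $T(h)\ge c_mh^{2\ell}$ for some $c_m>0$. By (4.4),

$$c_m\hat h^{2\ell}\le C[\nu(\hat h)+\rho],$$

so $\hat h=O_p(\bar\delta)$. Substitution in (4.8) and (4.9) proves the upper bound.

For the lower bound, fix disjoint open cubes $Q_1,Q_2,\dots$. The function $m$ is built in stages. At stage $j$ a constant $A_j\ge1$ is chosen, and then a sample size $n=n_j$. In the middle half of $Q_j$ are placed

$$J=\lceil\nu(\bar\delta)\bar\delta^{-2p-d}\rceil$$

peaks of width $\delta=\bar\delta/A_j$, at points of a lattice of spacing $\bar\delta$. There is room for them when $n_j$ is large, since $J\bar\delta^d\to0$. Their sum has squared $L^2$ norm at most $C\nu(\bar\delta)$. The later sample sizes are taken so large that all later stages together obey the same bound.

The earlier stages form a fixed smooth function. Its squared bias at bandwidth $\bar\delta$ is at most $C_j\bar\delta^{2\ell}\le C_j\nu(\bar\delta)$. Here and below, $C_j$ and $c_j$ depend only on the earlier stages. Hence $M(\bar\delta)\le C_j\nu(\bar\delta)$, and (4.5) gives $\hat h\ge c_j\bar\delta$.

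If $n_j$ is large, $\bar h_n$ is so small that other stages do not affect $m_{\hat h}$ on the peaks of stage $j$. At most $C_j(\hat h/\bar\delta)^d$ of these peaks lie within distance $2\hat h$ of any point. So (7.1) bounds $|D^\alpha m_{\hat h}|$ on them by $C_jA_j^{-d}\delta^{p-s}$.

Choose $A_j$ to make this small compared with the derivatives of the peaks. For large $n_j$ the random part is also small by comparison, and

$$L_q(\hat h)\ge c\,\delta^{p-s}(J\delta^d)^{1/q}\ge cA_j^{-p-d}\bar\psi_n .$$

The probability statements used are uniform over $\Theta_p$. Therefore $n_j$ can be chosen so that this holds with probability at least $1-1/j$, whatever the later stages are, and so that $\varepsilon_{n_j}<cA_j^{-p-d}$. The sum of all the stages is the required function.

**Proof of Theorem 4**

Let $m$ be one peak of width $\delta=A^{-1}(nA_n)^{-1/(2p+2d)}$, where $A$ is a large constant. The restriction on $A_n$ gives $\delta/h_*\ge n^c$, and hence $\nu(\bar h_n)=o(\delta^{2p+d})$. Since $B(h)\le C\|m\|_2^2$, it follows that $M(\bar h_n)\le C\delta^{2p+d}$. So, with probability tending to one,

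$$\nu(\tilde h)\le CA_n\delta^{2p+d}=CA^{-2p-2d}\nu(\delta).$$

For large $A$, the ratio $\delta/\tilde h$ is therefore small. By (7.1), the absolute bias is at least $c\delta^{p-s}$ on a set of volume $c\delta^d$. By Lemma 2, the random part is uniformly $o(\delta^{p-s})$. Hence $L_q(\tilde h)\ge c\delta^{p-s+d/q}$, as asserted.
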